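# ON SIMULTANEOUS EFFICIENT PLUG-IN ESTIMATION OF MANY SMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We determine how many smooth functionals can be estimated efficiently by substituting one density estimate into all of them, in the worst case over lists of functionals. The density is $r$-Hölder on $[0,1]^d$, $r>d/4$, and bounded away from zero. The functionals have bounded gradients that are $\alpha$-Hölder in $L_2$, and they are smooth enough to be estimated efficiently one at a time. If $\alpha(2r-d)\le d$, every list of $M_n$ functionals can be served if and only if $M_n=o(M_*)$, where $M_*=n^{\alpha/(1+\alpha)}$. If $\alpha(2r-d)<d$, we also find the order of the minimax risk for every $M_n$. For gradients bounded by one, this risk is asymptotic to $2n^{-1}\log(M_n/M_*)$ in an explicit range beyond $M_*$. If $\alpha=1$ and the gradients are $t$-Hölder functions, with $0<t\le r$ and $r+t\le d$, the condition for efficiency becomes $\log M_n=o(n^b)$, where $b=\min\{t/d,\,1-d/(4r)\}$.

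*Key words and phrases:* plug-in estimator, smooth functional, simultaneous estimation, asymptotic efficiency, undersmoothing, minimax risk.

**Introduction.** Goldstein and Khas'minskii [11] showed that one undersmoothed kernel estimate of a density of smoothness $r$ on the line gives efficient plug-in estimators of smooth functionals, provided that the Hölder index of the derivative satisfies $\alpha>1/(2r-1)$. Estimators corrected for the particular functional need only $\alpha>1/(2r)$ [14], and second order corrections reach $r>1/4$ [2], [4], [17]. Separately corrected estimates, however, need not be the values of the functionals at any one density.

We ask how many of them can be. The statistician receives a list of $M$ functionals and must return a single density, which may depend on the list in any way. The case $M=1$ corresponds to the theory of corrected estimators, and the case of unlimited $M$ to the setting of [11].

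For positive Hölder densities on a cube and functionals with bounded gradients, we give a necessary and sufficient condition on $M$ under which every list can be served efficiently. For functionals with three bounded derivatives and $d/4<r\le d$, the condition is $M=o(\sqrt n)$. For the same functionals, any Hölder regularity of the gradients in the space variable permits at least a stretched exponential number. The lower bounds also apply to posterior means under arbitrary priors.

**1. Assumptions and notation.** Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$. For $r=p+\gamma$, with $p$ an integer and $0<\gamma\le1$, let $|u|_r$ be the usual Hölder norm, and let $|u|_0=\|u\|_\infty$. Fix $L>0$. The model and the set of permitted estimates are

$$\mathcal F=\{f:\ \textstyle\int f=1,\ |f-1|_r\le L,\ \tfrac12\le f\le2\},\qquad \mathcal D=\{g:\ \int g=1,\ \tfrac14\le g\le4\}.$$

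Fix $K>0$, $0<\alpha\le1$ and $0\le t\le r$. The class $\mathcal L$ consists of the functionals $\Lambda$ on $\mathcal D$ which have gradients $T_f$, $f\in\mathcal F$, satisfying the following assumptions.

A1. For $f,f'\in\mathcal F$ and $g\in\mathcal D$,
$$|\Lambda(g)-\Lambda(f)-\langle T_f,g-f\rangle|\le K\|g-f\|^{1+\alpha},\qquad \|T_f-T_{f'}\|\le K\|f-f'\|^\alpha .$$

A2. $\|T_f\|_\infty\le1$. If $t>0$, then also $|T_f|_t\le K$.

A3. Either $r>d/2$ and $\alpha>d/(2r)$, or else $d/4<r\le d/2$ and $\alpha=1$. In the second case there are self-adjoint operators $Q_f$ on $L_2$, of norm at most $K$, such that for $f,g\in\mathcal F$
$$|\Lambda(g)-\Lambda(f)-\langle T_f,g-f\rangle-\langle Q_f(g-f),g-f\rangle|\le K\|g-f\|_\infty^3 .$$

Assumption A3 ensures that each functional can be estimated efficiently on its own. Small multiples of $\int\Phi(f(x),x)\,dx$ with smooth $\Phi$, such as the entropy, belong to $\mathcal L$ with $\alpha=1$ and $t=r$.

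Put $\sigma_f^2(\Lambda)=\operatorname{Var}_fT_f(X_1)\le1$. At densities for which the inequalities defining $\mathcal F$ are strict, this is the local asymptotic minimax bound of Levit [18]. Define

$$R_n(M)=\sup_{\Lambda_1,\dots,\Lambda_M\in\mathcal L}\ \inf_{\hat f}\ \max_{j\le M}\ \sup_{f\in\mathcal F}\ n\,\mathbf E_f\big(\Lambda_j(\hat f)-\Lambda_j(f)\big)^2,$$

where $\hat f$ runs over estimators with values in $\mathcal D$. Define $\Delta_n(M)$ in the same way, with $\sigma_f^2(\Lambda_j)$ subtracted from the normalized risk. We call a sequence $M_n$ *admissible* if $\limsup\Delta_n(M_n)\le0$. The maximum over $j$ is outside the expectation, so no allowance for multiplicity is built into these definitions.

We write $[Y]_f=(\mathbf E_fY^2)^{1/2}$, $P_fu=\langle u,f\rangle$, and $P_n$ for the empirical measure. The letters $c,C$ denote positive constants that do not depend on $n$, $M$, $f$ or the list. Throughout, $n$ is large.

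The letter $N$ always denotes the $d$-th power of an even integer. Divide the cube into $N$ equal cubic cells, and let $\Pi=\Pi_N$ be the orthogonal projection onto piecewise polynomials of degree at most $p$. Then

$$\|u-\Pi u\|_\infty\le CN^{-s/d}|u|_s\quad(0\le s\le r),\qquad \|\Pi u\|_\infty\le C\sqrt N\|u\|. \tag{1}$$

For a signed measure $G$, define the function $\Pi G$ by $\langle\Pi G,u\rangle=G(\Pi u)$. If $G$ is the centered empirical measure of $m\le n$ observations, then $\Pi G$ is an average of independent centered elements of norm at most $C\sqrt N$. Hence

$$\mathbf E_f\|\Pi G\|^4\le C(N/m)^2,\qquad \mathbf P_f\{\|\Pi G\|_\infty>C(N\log n/m)^{1/2}\}\le n^{-2}. \tag{2}$$

The second bound holds for $N\log n\le m$, by Bernstein's inequality in each cell.

**2. Main results.**

**Theorem 1.** *Let $t=0$, let $\mathcal L$ be defined by A1–A3, and put $M_*=n^{\alpha/(1+\alpha)}$.*

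(a) *If $\alpha(2r-d)>d$, every sequence is admissible, and one estimator serves all of $\mathcal L$.*

(b) *If $\alpha(2r-d)\le d$, then $M_n$ is admissible if and only if $M_n=o(M_*)$.*

(c) *If $\alpha(2r-d)<d$, then, uniformly in $M\ge1$,*
$$R_n(M)\asymp\min\{\log(e+M/M_*),\ n^\eta\},\qquad \eta=\frac{d-\alpha(2r-d)}{2r+(1+\alpha)d}.$$
*If in addition $M_n/M_*\to\infty$ and $\log M_n=o(n^\eta)$, then*
$$R_n(M_n)=(2+o(1))\log(M_n/M_*).$$

**Theorem 2.** *Let $\alpha=1$ and $0<t\le r$, let $\mathcal L$ be defined by A1–A3, and put $b=\min\{t/d,\ 1-d/(4r)\}$.*

(a) *If $r+t>d$, every sequence is admissible, and one estimator serves all of $\mathcal L$.*

(b) *If $r+t\le d$, then $M_n$ is admissible if and only if $\log M_n=o(n^b)$.*

(c) *If $r+t<d$ and $n^{-b}\log M_n\to\infty$, then $R_n(M_n)\to\infty$.*

**Corollary 1.** *For an admissible sequence in part* (b) *of either theorem, $\hat f$ can be chosen so that*
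$$n\,\mathbf E_f\big(\Lambda_j(\hat f)-\Lambda_j(f)-(P_n-P_f)T_{j,f}\big)^2\to0$$
*uniformly in the list, in $j$ and in $f$. Thus each plug-in estimator is asymptotically normal with variance $\sigma_f^2(\Lambda_j)$.*

**Corollary 2.** *Both theorems remain true if $\Lambda_j(\hat f)$ is replaced by $\tilde\Lambda_j=\int\Lambda_j\,d\Gamma$, where $\Gamma$ may be any data-dependent probability measure on $\mathcal D$, common to all $j$. In particular, the lower bounds apply to posterior means under any prior on $\mathcal D$ and, by Jensen's inequality, to randomized plug-in estimators.*

P r o o f. We reduce these statements to five lemmas, which are proved afterwards. The first three give the upper bounds.

**Lemma 1.** *Let $N\to\infty$ with $N\le n^{1-c}$. Let $\hat f=\Pi P_n$ if this function lies in $\mathcal D$, and $\hat f=1$ otherwise. Uniformly in $\Lambda\in\mathcal L$ and $f\in\mathcal F$,*
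$$[\Lambda(\hat f)-\Lambda(f)]_f\le\frac{\sigma_f(\Lambda)+o(1)}{\sqrt n}+CN^{-(r+t)/d}+C\Big(\frac Nn+N^{-2r/d}\Big)^{(1+\alpha)/2}.$$

For a given list, set aside $n_0$ observations, where $n/\log n\le n_0=o(n)$. Let $P'$ be the empirical measure of the other $n'$ observations. Put
$$G=P'-P_f,\qquad T_j=T_{j,f},\qquad y=\log M+3\log n .$$

**Lemma 2.** *For a suitable $n_0$ there are statistics $\hat\Lambda_1,\dots,\hat\Lambda_M$ such that $Y=\max_j|\hat\Lambda_j-\Lambda_j(f)-GT_j|$ has the following properties, uniformly in the list and in $f$.*

(a) *If $y\le n^{1-c}$, then $[Y]_f\le Cn^{-c'}(y/n)^{1/2}$ for some $c'>0$.*

(b) *If $\alpha=1$ and $y=o(n^{b_0})$, where $b_0=\min\{1/2,\,1-d/(4r)\}$, then $[Y]_f=o(n^{-1/2})$.*

The next lemma shows that the ideal estimates $\Lambda_j(f)+GT_j$ are nearly the values of the functionals at one density.

**Lemma 3.** *Let $Z=\inf_{g\in\mathcal D}\max_j|\Lambda_j(g)-\Lambda_j(f)-GT_j|$.*

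(a) *Let $k\ge1$ be an integer and $H=\log\binom{2M+k}{k}+2\log n$. If $H\le n'/256$, then*
$$[Z]_f\le\Big(\frac{2H}{kn'}\Big)^{1/2}+C\Big(\frac Hn\Big)^{(1+\alpha)/2}.$$

(b) *If $\alpha=1$, $t>0$ and $N\le\sqrt n$, then $[Z]_f\le CN^{-t/d}(y/n)^{1/2}+CN/n$.*

For the lower bounds, let $\psi$ be smooth and supported in $(0,1)^d$, with $|\psi|\le1$, and orthogonal to polynomials of degree at most $p$. We can make $\mu=\int\psi^2$ as close to one as we wish. Indeed, take a smooth $\chi$ supported in $(0,1)$ with $0\le\chi\le1$, define signs $\epsilon_i$ by $\sum\epsilon_iz^i=\prod_{l=0}^p(1-z^{2^l})$, and put
$$\psi(x)=\sum_i\epsilon_i\,\chi(2^{p+1}x_1-i)\,\chi(x_2)\cdots\chi(x_d).$$

Let $\psi_i$ be the copy of $\psi$ on the $i$-th cell. For $\theta\in\{-1,1\}^N$ put
$$e_\theta=\sum_i\theta_i\psi_i,\qquad f_\theta=1+\delta e_\theta,\qquad\lambda^2=n\delta^2 .$$
Then $\|e_\theta\|^2=\mu$, $\|e_\theta\|_\infty\le1$ and $|e_\theta|_s\le CN^{s/d}$ for $0\le s\le r$. Hence all $f_\theta$ belong to $\mathcal F$ when
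$$\delta\le c_\psi N^{-r/d}, \tag{3}$$
where $c_\psi\le1/2$ is a small constant.

Every unfavorable list will contain a fixed small multiple of
$$D(g)=\|g-1\|^{1+\alpha}.$$
This multiple belongs to $\mathcal L$ in the settings of both theorems. For $\alpha=1$ this is clear. For $\alpha<1$ the gradient is $(1+\alpha)\|h\|^{\alpha-1}h$, with $h=f-1$, and it is $\alpha$-Hölder in $L_2$. It is bounded because (1) gives $\|h\|_\infty\le C\|h\|^{2r/(2r+d)}$, and $2r/(2r+d)\ge1-\alpha$ by A3. Note that $\sigma_{f_\theta}(D)\le C\delta^\alpha$.

We prove the lower bounds for the averaged estimators of Corollary 2, which include the plug-in estimators. Write
$$\rho(\Lambda)=\max_\theta\,[\tilde\Lambda-\Lambda(f_\theta)]_{f_\theta}.$$

**Lemma 4.** *Let* (3) *hold, let $0<\beta<1/4$, and put $z=(\frac12+\delta)\lambda^2+C_\beta(\lambda+1)$ with a suitable $C_\beta$. For every $M$ there are $\theta^1,\dots,\theta^M$ such that, for every $\Gamma$,*
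$$\big((1-2\beta)\mu\delta-\rho_1\big)_+^2\le8\Big(\frac{\lambda^2+1}{N}+\frac{e^z}{M}\Big)\big(\delta^{1+\alpha}+\rho(D)\big)^{2/(1+\alpha)}, \tag{4}$$
*where $\rho_1=\max_j\rho(\langle e_{\theta^j},\cdot\rangle)$.*

**Lemma 5.** *Let $d/4<r<d/2$ and $\alpha=1$. Fix $a>0$, put $\delta^2=an^{-1/2}$, and take the largest $N$ satisfying* (3). *There are constants $c,C$, independent of $a$, with the following property. If*
$$\log M\ge Ca^{2+d/(2r)}n^{1-d/(4r)}$$
*and $n$ is large, there are quadratic functionals $\Lambda_1,\dots,\Lambda_M$ with $c\Lambda_j\in\mathcal L$ and $\sigma_{f_\theta}(\Lambda_j)\le C\delta$ such that, for every $\Gamma$,*
$$\max\{\rho(D),\rho(\Lambda_1),\dots,\rho(\Lambda_M)\}\ge\mu\delta^2/4 .$$

*Upper bounds.* Part (a) of both theorems follows from Lemma 1, with $n^{d/(2r+2t)}\ll N\ll n^{\alpha/(1+\alpha)}$. In the setting of Theorem 1(c), the choice $N\asymp n^{(1+\alpha)d/(2r+(1+\alpha)d)}$ gives $R_n(M)\le Cn^\eta$ for every $M$.

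In the other cases we use a minimum distance estimator. The image of $\mathcal D$ under $(\Lambda_1,\dots,\Lambda_M)$ is bounded. Choose a finite subset of $\mathcal D$ whose image is $1/n$-dense in it for the maximum norm. Let $\hat f$ minimize $\max_j|\Lambda_j(g)-\hat\Lambda_j|$ over this subset. By the triangle inequality,
$$\max_j|\Lambda_j(\hat f)-\Lambda_j(f)-GT_j|\le Z+2Y+1/n . \tag{5}$$
Moreover, $[GT_j]_f=\sigma_f(\Lambda_j)/\sqrt{n'}$ and $[(P'-P_n)T_j]_f=o(n^{-1/2})$. Admissibility and Corollary 1 therefore follow once $[Y]_f+[Z]_f=o(n^{-1/2})$.

Suppose that $M=o(M_*)$. Lemma 2(a) bounds $Y$. Choose $k$ with $\max\{M,\log n\}\ll k\ll M_*$. Then
$$H\le2M\log\{e(1+k/(2M))\}+2\log n=o(k),$$
and Lemma 3(a) gives $[Z]_f=o(n^{-1/2})$. This proves sufficiency in Theorem 1(b).

In Theorem 2(b) we have $t\le d/2$, so that $b\le b_0$. Apply Lemma 2(b), and apply Lemma 3(b) with $y^{d/(2t)}\ll N\ll\sqrt n$. This proves sufficiency there.

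For Theorem 1(c) it remains to consider $\log M\le n^\eta$. Put $w=\log(e+M/M_*)$ and $k=\lceil M_*/w\rceil$. Since $\binom{2M+k}{k}\le\{e(1+2M/k)\}^k$,
$$H/k\le w+\log w+3+2w(\log n)/M_*,\qquad H\le C(M_*+w).$$
Also $y\le C(w+\log n)$. Lemmas 2(a) and 3(a) and inequality (5) yield
$$R_n(M)^{1/2}\le(\sqrt2+o(1))(w+\log w+3)^{1/2}+C .$$
This gives both upper bounds in (c).

*Lower bounds in Theorem 1.* The list consists of the multiple of $D$ and $M-1$ linear functionals from Lemma 4. We take $\delta=\lambda/\sqrt n$ and the largest $N$ satisfying (3), so that $N\asymp\delta^{-d/r}$.

For (b), suppose that $M_n$ is admissible and $M_n\ge cM_*$ along a subsequence. Take $\beta=1/8$ and a constant $\lambda$ with $3\mu\lambda/4\ge2$. Then $z$ is bounded and $N\asymp n^{d/(2r)}\ge M_*$. Admissibility gives an estimator with $\rho_1\le(1+o(1))n^{-1/2}$. Since $\sigma_{f_\theta}(D)\to0$, it also gives $\rho(D)=o(n^{-1/2})$. The left side of (4) is then at least $(1-o(1))/n$. The right side is $o(M_*^{-1}n^{-1/(1+\alpha)})=o(1/n)$, a contradiction.

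For (c), fix $0<\varepsilon<1/2$, and choose $\psi$ and $\beta$ with $(1-2\beta)\mu\ge1-\varepsilon/2$. Put
$$\lambda^2=\min\{(2-\varepsilon)\log(M/M_*),\ c_\varepsilon n^\eta\}.$$
For $n$ and $M/M_*$ large, we have $\lambda\ge1$ and $z\le(1-\varepsilon/4)\log(M/M_*)$.

Suppose that $R_n(M)<(1-\varepsilon)^2\lambda^2$. Then some estimator has $\rho_1\le(1-\varepsilon)\delta$ and $\rho(D)\le C\delta$. Put $\kappa=2/(1+\alpha)+d/r$, so that $\eta=1-2/\kappa$. Divide (4) by $\delta^2$ and use $\delta^{-2\alpha/(1+\alpha)}\le M_*$. We obtain
$$\varepsilon^2\le C_\varepsilon\Big(n\delta^\kappa+\frac{e^zM_*}{M}\Big)\le C_\varepsilon\Big\{\Big(\frac{\lambda^2}{n^\eta}\Big)^{\kappa/2}+\Big(\frac M{M_*}\Big)^{-\varepsilon/4}\Big\},$$
where $C_\varepsilon$ does not depend on $c_\varepsilon$. This is impossible if $c_\varepsilon$ is small and $M/M_*$ is large. Hence $R_n(M)\ge(1-\varepsilon)^2\lambda^2$.

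For bounded $M/M_*$, the two-point bound for one linear functional gives $R_n(M)\ge c$. Together these prove both lower bounds in (c).

*Lower bounds in Theorem 2.* First let $b=t/d$. Use the multiple of $D$ and the functionals $cN^{-t/d}\langle e_{\theta^j},\cdot\rangle\in\mathcal L$, with $\beta=1/8$ and $\delta=aN^{t/d}n^{-1/2}$. Here $a$ is a constant, and $N\asymp\sqrt n$ will be specified. Then $\lambda^2=a^2N^{2t/d}\to\infty$, and $z\le2\lambda^2$ for large $n$. If $\log M\ge4\lambda^2$ and $\rho_1\le\mu\delta/4$, division of (4) by $\delta^2$ gives
$$c\mu^2\le\frac nN\big(\delta^2+\rho(D)\big)=a^2N^{2t/d-1}+\frac nN\rho(D). \tag{6}$$

Suppose that $M_n$ is admissible and $\log M_n\ge c_0n^{t/d}$ along a subsequence. Take the largest $N\le\sqrt n$ and a small $a$. Then (3) holds because $r+t\le d$, and $\log M\ge4\lambda^2$. The variances $\sigma^2_{f_\theta}$ of all the listed functionals tend to zero. Thus $\rho_1=o(\delta)$ and $\rho(D)=o(n^{-1/2})$. The right side of (6) is at most $a^2+o(1)$, a contradiction.

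Under the assumptions of (c), suppose that $R_n(M_n)$ is bounded along a subsequence. Take $N\asymp a\sqrt n$ with $a$ large. Now (3) holds because $r+t<d$, and $t<d/2$. We have $\rho_1\le C\delta/a$ and $\rho(D)\le Cn^{-1/2}$. The right side of (6) is at most $C/a+o(1)$, again a contradiction.

Finally let $b=1-d/(4r)<t/d$. Then $r<d/2$, and Lemma 5 gives $\Delta_n(M_n)\ge ca^2-o(1)$ whenever its condition on $\log M$ holds for $M_n-1$. A small $a$ proves necessity in (b), and an arbitrarily large $a$ proves (c). The theorems and corollaries are thus reduced to the lemmas.

P r o o f o f L e m m a 1. By (1) and (2), $\Pi P_n\in\mathcal D$ with probability at least $1-n^{-2}$. The exceptional event contributes $O(1/n)$ to the root mean squared error. On its complement use A1 and the identity
$$\langle T_f,\Pi P_n-f\rangle=(P_n-P_f)\Pi T_f-\langle T_f-\Pi T_f,\ f-\Pi f\rangle .$$
The last term is $O(N^{-(r+t)/d})$, and (1) and (2) bound the remainder in A1.

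Put $u=T_f-P_fT_f$. The projection preserves constants and acts separately on each cell $I$. Hence
$$\operatorname{Var}_f\Pi T_f\le\int(\Pi u)^2f\le\sum_I\sup_If\int_Iu^2\le\sigma_f^2(\Lambda)+o(1),$$
by the equicontinuity of $\mathcal F$. This proves the lemma.

P r o o f o f L e m m a 2. Put $\varepsilon_n=n_0^{-r/(2r+d)}$. From the first $n_0$ observations construct $\tilde f$, taking finitely many values in $\mathcal F$, such that $h=f-\tilde f$ satisfies
$$\|h\|\le C\varepsilon_n,\qquad\|h\|_\infty\le C\varepsilon_n\sqrt{\log n}$$
with probability $1-O(n^{-2})$. The projection estimator with about $n_0^{d/(2r+d)}$ cells has these properties, by (1), (2) and Talagrand's inequality [10]. We replace it by a nearest point of a finite $\varepsilon_n$-net of $\mathcal F$ in the norm $\|\cdot\|+\|\cdot\|_\infty/\sqrt{\log n}$. From now on, condition on a value of $\tilde f$ for which the bounds hold.

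Let $\tilde T_j$ and $Q_j$ be the gradient and the operator of $\Lambda_j$ at $\tilde f$. Put
$$\hat\Lambda_j=\Lambda_j(\tilde f)+P'\tilde T_j-\langle\tilde T_j,\tilde f\rangle+\hat Q_j,$$
with $Q_j=0$ and $\hat Q_j=0$ if $r>d/2$. By A1 and A3,
$$\hat\Lambda_j-\Lambda_j(f)-GT_j=G(\tilde T_j-T_j)+\big(\hat Q_j-\langle Q_jh,h\rangle\big)+O(n^{-1/2-c}).$$
Here we used $(1+\alpha)r/(2r+d)>1/2$ in the first case of A3, and $3r/(2r+d)>1/2$ in the second. By Bernstein's inequality and a union bound, with probability $1-O(n^{-3})$,
$$\max_j|G(\tilde T_j-T_j)|\le C\{\varepsilon_n^\alpha(y/n)^{1/2}+y/n\}.$$

Now let $r\le d/2$, and take $N\le n/y$. Split the $n'$ observations into halves, and let $P^1$ be the empirical measure of the first half. Put
$$u=\Pi P^1-\Pi\tilde f,\qquad\varphi_j=(2I-\Pi)Q_ju .$$
Divide the second half into $\lceil8y\rceil$ equal blocks, discarding any remainder. Let $\hat Q_j$ be the median of the block averages of $\varphi_j$, minus $\langle\varphi_j,\tilde f\rangle$. Chebyshev's inequality in each block and Hoeffding's inequality across blocks show that, with probability $1-O(n^{-3})$,
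$$\max_j|\hat Q_j-\langle\varphi_j,h\rangle|\le C\|u\|(y/n)^{1/2}.$$
By (2), $[\|u\|]_f\le C(\varepsilon_n+\sqrt{N/n})$.

With $v_j=\Pi Q_j(2h-\Pi h)$, we have the identity
$$\langle\varphi_j,h\rangle-\langle Q_jh,h\rangle=(P^1-P_f)v_j-\langle Q_j(h-\Pi h),\,h-\Pi h\rangle .$$
The last term is $O(N^{-2r/d})$, since $|h|_r\le2L$. Also $\|v_j\|\le C\varepsilon_n$ and $\|v_j\|_\infty\le C\varepsilon_n\sqrt N$. Since $Ny\le n$, Bernstein's inequality bounds $\max_j|(P^1-P_f)v_j|$ by $C\varepsilon_n(y/n)^{1/2}$ with probability $1-O(n^{-3})$.

The numbers $\Lambda_j(f)+GT_j$ always lie within a fixed distance of $\Lambda_j(1)$. Truncate $\hat\Lambda_j$ to this interval. This does not increase $Y$, and it makes the contribution of the exceptional events $O(1/n)$. Consequently
$$[Y]_f\le C\Big\{n^{-1/2-c}+\varepsilon_n^\alpha\sqrt{\frac yn}+\frac yn+N^{-2r/d}+\frac{\sqrt{Ny}}n\Big\},$$
where the last two terms are absent if $r>d/2$.

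For (a), take $n_0=\lceil n/\log n\rceil$ and $N\asymp(n/y)^{1-c''}$, where $c''>0$ and $(1-c'')2r/d>1/2$. For (b), observe that $b_0\le2r/(2r+d)$. We can therefore choose $n_0=o(n)$ so that $\varepsilon_n^2y\to0$. If $r\le d/2$, we can also choose $n^{d/(4r)}\ll N\ll n/y$. Both assertions follow.

P r o o f o f L e m m a 3. Taking $g=f$ shows that $Z\le2$. Events of probability $O(n^{-2})$ can therefore be ignored.

(a) Write $\sigma(u)^2=\operatorname{Var}_fu(X_1)$ and $\mathcal U=\{0,\pm T_1,\dots,\pm T_M\}$. There are at most $\binom{2M+k}{k}$ averages of $k$ elements of $\mathcal U$, repetitions allowed. By Bernstein's inequality, with probability at least $1-n^{-2}$ every such average $u$ satisfies
$$Gu\le(2H/n')^{1/2}\sigma(u)+H/n'. \tag{7}$$

Fix a sample for which (7) holds, and let $v$ belong to the convex hull of $\mathcal U$. Draw $k$ independent elements of $\mathcal U$ with mean $v$, and let $u$ be their average. The mean of $Gu$ over this drawing is $Gv$. The mean of $\sigma(u)^2$ is at most $\sigma(v)^2+1/k$. Averaging (7) gives
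$$Gv-(2H/n')^{1/2}\sigma(v)\le\{2H/(kn')\}^{1/2}+H/n'. \tag{8}$$

The quantity subtracted on the left is the maximum of $\langle v,h\rangle$ over the convex, weakly compact set
$$\mathcal B=\{h:\ \textstyle\int h=0,\ \int h^2/f\le2H/n'\}.$$
By the minimax theorem, there is a single $h\in\mathcal B$ for which $Gv-\langle v,h\rangle$ is bounded by the right side of (8) for every $v$. In particular, this bounds $\max_j|GT_j-\langle T_j,h\rangle|$.

Put $h_1=h\,\mathbf 1\{|h|\le1/8\}$ and $g=f+h_1-\int h_1$. Since $\|h\|^2\le4H/n'$,
$$\int|h-h_1|\le8\|h\|^2\le32H/n'\le1/8 .$$
Hence $g\in\mathcal D$, $\|g-f\|^2\le4H/n'$, and $|\langle T_j,g-f-h\rangle|\le64H/n'$. Assumption A1 now gives (a), because $H/n\le(H/n)^{(1+\alpha)/2}$.

(b) Take $g=f+\Pi G$. By (2), it belongs to $\mathcal D$ with probability at least $1-n^{-2}$, and $[\|g-f\|^2]_f\le CN/n$. Further,
$$GT_j-\langle T_j,g-f\rangle=G(T_j-\Pi T_j),\qquad\|T_j-\Pi T_j\|_\infty\le CN^{-t/d}.$$
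Hoeffding's inequality, a union bound and A1 complete the proof.

The remaining two lemmas use a device for replacing a very large family of hypotheses by $M$ of its members.

**Proposition 1.** *Let $\omega$ be uniform on a finite set, and let $\mathbf P_\omega$ be equivalent laws of the data $X$, with average $\bar{\mathbf P}$. Put $\ell_\omega=d\mathbf P_\omega/d\bar{\mathbf P}$ and $A_\omega=\{\ell_\omega\le e^z\}$, and suppose that the average of $\mathbf P_\omega(A_\omega^c)$ is at most $\beta$. Let $V_\omega$ be elements of a Hilbert space with $\|V_\omega\|\le v$, and put $W=\mathbf E(V_\omega\mathbf 1_{A_\omega}\mid X)$.*

*Then there are $\omega_1,\dots,\omega_M$ with the following property. If $m,\rho\ge0$ and a statistic $U$ satisfies $\mathbf E_{\omega_j}(\langle V_{\omega_j},U\rangle-m)^2\le\rho^2$ for all $j$, then*
$$(1-2\beta)m-\rho\le\bar{\mathbf E}\langle W,U\rangle+2v\,(e^z/M)^{1/2}\,(\bar{\mathbf E}\|U\|^2)^{1/2}. \tag{9}$$

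P r o o f. Draw the $\omega_j$ independently and uniformly, and put
$$W_M=M^{-1}\sum_jV_{\omega_j}\ell_{\omega_j}\mathbf 1_{A_{\omega_j}} .$$
For fixed data, $W_M$ has mean $W$. Since $\bar{\mathbf E}\,\ell_\omega^2\mathbf 1_{A_\omega}\le e^z$, the mean of $\bar{\mathbf E}\|W_M-W\|^2$ is at most $v^2e^z/M$. By Markov's inequality, some drawing satisfies both
$$\bar{\mathbf E}\|W_M-W\|^2\le4v^2e^z/M,\qquad M^{-1}\sum_j\mathbf P_{\omega_j}(A_{\omega_j}^c)\le2\beta .$$
For this drawing,
$$\bar{\mathbf E}\langle W_M,U\rangle=M^{-1}\sum_j\mathbf E_{\omega_j}\langle V_{\omega_j},U\rangle\mathbf 1_{A_{\omega_j}}\ge(1-2\beta)m-\rho .$$
The Cauchy–Schwarz inequality gives (9).

P r o o f o f L e m m a 4. Apply the proposition with $\omega=\theta$, $V_\theta=e_\theta$, $v=1$, $m=\mu\delta$ and $U=\int(g-1)\,d\Gamma(g)$.

We first check the condition on $A_\theta$. Let $\mathbf P_0$ be the law of a uniform sample. Under $\mathbf P_\theta$, the variable $\log(d\mathbf P_\theta/d\mathbf P_0)$ has mean at most $(\frac12+\delta)\lambda^2$ and variance at most $4\lambda^2$. Also $\bar{\mathbf P}\{d\mathbf P_0/d\bar{\mathbf P}>2/\beta\}\le\beta/2$. With Chebyshev's inequality, these facts give the condition for a suitable $C_\beta$. The bound on the mean also shows that the mutual information $I(\theta;X)$ is at most $\lambda^2$.

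The likelihood factors over the cells. Given $X$, the $\theta_i$ are therefore independent, with means
$$m_i=\tanh\zeta_i,\qquad\zeta_i=\sum_{l=1}^n\operatorname{artanh}(\delta\psi_i(X_l)). \tag{10}$$
Pinsker's inequality gives $\bar{\mathbf E}\sum m_i^2\le2I(\theta;X)\le2\lambda^2$. Thus $\bar e=\sum m_i\psi_i$ satisfies $\bar{\mathbf E}\|\bar e\|^2\le2\lambda^2/N$.

For a unit vector $u$, the posterior variance of $\langle e_\theta,u\rangle$ is at most $\sum\langle\psi_i,u\rangle^2\le1/N$. Hence
$$\|W\|\le\|\bar e\|+\|\mathbf E((e_\theta-\bar e)\mathbf 1_{A_\theta}\mid X)\|\le\|\bar e\|+N^{-1/2},$$
and $\bar{\mathbf E}\|W\|^2\le(4\lambda^2+2)/N$.

Finally, $\|U\|^{1+\alpha}\le\tilde D$ by convexity, and $D(f_\theta)\le\delta^{1+\alpha}$ for every $\theta$. Therefore
$$\bar{\mathbf E}\|U\|^2\le(\bar{\mathbf E}\tilde D^2)^{1/(1+\alpha)}\le\big(\delta^{1+\alpha}+\rho(D)\big)^{2/(1+\alpha)}.$$
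Substitution in (9) proves (4).

P r o o f o f L e m m a 5. Pair the cells and put $\omega_i=\theta_{2i-1}\theta_{2i}$. Let $\mathbf P_\omega$ be the average of the laws $\mathbf P_\theta$ over all $\theta$ with the given $\omega$. The mixture $\bar{\mathbf P}$ is the same as before.

Define an operator $S_\omega$ by
$$S_\omega\psi_{2i-1}=\omega_i\psi_{2i},\qquad S_\omega\psi_{2i}=\omega_i\psi_{2i-1},$$
and let it vanish on the orthogonal complement of the $\psi_i$. It is self-adjoint, with operator norm one and Hilbert–Schmidt norm $\sqrt N$. Put
$$\Lambda_\omega(g)=\langle S_\omega(g-1),g-1\rangle .$$
The vanishing moments of $\psi$ give $|\langle f-1,\psi_i\rangle|\le CN^{-1-r/d}$ on $\mathcal F$. Hence the gradient $2S_\omega(f-1)$ is bounded in $|\cdot|_r$, and $c\Lambda_\omega\in\mathcal L$. We have $\sigma_{f_\theta}(\Lambda_\omega)\le C\delta$ for every $\theta$. If $\theta$ corresponds to $\omega$, then $\Lambda_\omega(f_\theta)=\mu\delta^2$.

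Put $\tau=n\delta^2/N$. Since $N\asymp a^{-d/(2r)}n^{d/(4r)}$ and $d/4<r<d/2$, we have $\delta^2\le\tau\le n^{-c}$ for large $n$. Under each $\mathbf P_\theta$, the sum $\zeta_i$ in (10) has mean $O(\tau)$ and variance $O(\tau)$, and its terms are bounded by $2\delta$. It follows that
$$\bar{\mathbf E}m_i^4\le C\tau^2,\qquad\bar{\mathbf E}\max_im_i^4\to0 .$$
The first bound comes from expanding the fourth moment, and the second from Bernstein's inequality.

Given $X$, the $\omega_i$ are independent with means $m_{2i-1}m_{2i}$. Bounding relative entropy by the $\chi^2$-divergence, we obtain
$$I=I(\omega;X)\le\sum_i\bar{\mathbf E}(m_{2i-1}m_{2i})^2\le CN\tau^2\le Ca^{2+d/(2r)}n^{1-d/(4r)}.$$
Under the joint law, $\mathbf E(\log\ell_\omega)_+\le I+1$. The condition of the proposition therefore holds with $z=(I+1)/\beta$. Fix $\beta$ small in terms of $\mu$. If the constant in the lemma is large enough, then $Ne^z/M\to0$.

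Apply the proposition in the space of Hilbert–Schmidt operators, with
$$V_\omega=S_\omega,\qquad v=\sqrt N,\qquad m=\mu\delta^2,\qquad U=\int(g-1)\otimes(g-1)\,d\Gamma(g).$$
Then $\langle S_\omega,U\rangle=\tilde\Lambda_\omega$. The operator $U$ is positive with trace $\tilde D$, so $\|U\|\le\tilde D$ and $\langle W,U\rangle\le\|W\|_{\rm op}\tilde D$. Moreover,
$$\|W\|_{\rm op}\le\max_im_i^2+\mathbf P(A_\omega^c\mid X),$$
whence $(\bar{\mathbf E}\|W\|^2_{\rm op})^{1/2}\le\sqrt\beta+o(1)$. Inequality (9) becomes
$$(1-2\beta)\mu\delta^2-\max_j\rho(\Lambda_{\omega_j})\le(\sqrt\beta+o(1))\big(\delta^2+\rho(D)\big).$$
For small $\beta$, this fails if all the errors are less than $\mu\delta^2/4$. Lemma 5 is proved, and with it the theorems.

**3. Discussion.** We compare the results with earlier work and record the sources of the methods.

Goldstein and Khas'minskii [11] work on the line, with square integrable gradients. Part (a) of each theorem is their undersmoothing argument, adapted to projections on a cube. For $d=1$, the condition of Theorem 1(a) is their condition $\alpha>1/(2r-1)$, with $r>1/2$. The new assertions are (b) and (c). When that condition fails, no estimator is efficient for a suitable list of order $n^{\alpha/(1+\alpha)}$ functionals, even if the list is known in advance. All but one of the functionals in this list are linear. Every list of smaller order can be served.

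Khas'minskii and Ibragimov [14] introduced the first order correction used in Lemma 2. The second order correction follows Bickel and Ritov [2], Birgé and Massart [4] and Laurent [17]; the first two papers also show that root-$n$ estimation can fail below $r=d/4$. Nemirovski [19] treats the threshold on $\alpha$ in white noise. Koltchinskii and Li [16] and Chang and Kuchibhotla [7] give general corrected estimators in Banach spaces. These works consider one functional at a time. Theorems 1 and 2 measure the cost of requiring many such estimates to come from one density.

Bickel and Ritov [3] ask whether an estimator with the optimal global rate can also be plugged in efficiently. They show that this is impossible for the expectations of all bounded functions, and possible for distribution functions. Our minimum distance step is in the spirit of their construction. We impose no global rate, and the obstruction comes from a nonlinear member of the list. Lower bounds on the variance of nearly unbiased estimators, which underlie Lemma 4, are studied in [8]. A limitation of a different kind, for symmetric functionals of discrete distributions, appears in [13].

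Targeted maximum likelihood [21] updates a density estimate so that it is efficient for prescribed functionals. Cho, Mukhin, Gan and Malenica [6] give sufficient conditions, including one of Donsker type, under which one update serves many functionals. Under A1–A3, our theorems bound the number of arbitrary targets that any such method can handle. We know of no earlier necessary and sufficient condition on this number. Lemma 3(a) uses no smoothness of $f$. It converts any $o(M_*)$ estimators with a uniformly negligible remainder $Y$ into one density.

The proof of Lemma 3(a) uses Maurey's sampling argument [20]. Related bounds of the form $\log(M/k)$ occur for widths and localized convex hulls in [5] and [1]. Proposition 1 is a vector version of the resolvability argument of Han and Verdú [12]. The constant $2$ in Theorem 1(c) parallels the one for sparse normal means [9]. Median-of-blocks estimates are classical; see, for instance, [15].

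The two terms in $b$ have different origins. The term $t/d$ comes from linear functionals whose values are hidden in the signs of small oscillations. The term $1-d/(4r)$ comes from quadratic functionals whose values are hidden in products of neighboring signs. When the gradients are as smooth as the density and $d/4<r<d/2$, the second term is always the smaller. For instance, if $d=1$ and $r=t=1/3$, the condition is $\log M_n=o(n^{1/4})$.

Finally, the results concern the worst list of a given length, and particular longer lists may be easy. The minimum distance estimator uses $r$ and the list, and we make no claim about its computational cost. Unbounded gradients, and the case $t>0$ with $\alpha<1$, are not treated.
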